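\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\tEE}{\widetilde{\operatorname{E}}}
\newcommand{\OP}{\mathrm{O}_{\mathrm P}}
\newcommand{\oP}{\mathrm{o}_{\mathrm P}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\one}{\bm 1}
\newcommand{\ba}{\bm\alpha}
\newcommand{\bt}{\bm\theta}
\newcommand{\bG}{\overline{\bm G}}
\newcommand{\cM}{\widehat{\mathcal M}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

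\begin{center}
{\Large\bf The direction reported by one-sided change tests\\ in INAR($p$) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\emph{A one-sided change test should tell whether a parameter has fallen or risen. We ask whether the least squares CUSUM tests for INAR($p$) processes do so. Suppose that some parameters fall and none rises. If the coordinates of the CUSUM are normalized separately, then all $p+1$ tests are guaranteed to report a fall if and only if $p\le5$. For large $p$, all but $\OO(p^{2/3})$ of them can report a rise although every parameter has fallen. With the usual normalization by the information matrix, the direction can be wrong at every order, even if only the innovation mean changes. For large Poisson counts and a shift comparable to their standard deviation, the verdict is decided by which half of the sample contains the change. We also construct tests with the same critical values that give the correct direction for every parameter and every order.}
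\end{abstract}

\section{Introduction}

Consider counts $X_1,\dots,X_n$ generated by the time-inhomogeneous INAR($p$) recursion
\begin{equation}
X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{i,k,j}+\varepsilon_k .
\end{equation}
Here $\xi_{i,k,j}$ is a Bernoulli variable with mean $\alpha_{i,k}$, and the innovation $\varepsilon_k$ is a nonnegative integer-valued variable with mean $\mu_k$. These variables and the initial vector $(X_0,\dots,X_{1-p})$ are independent. The parameter vector at time $k$ is $\bt_k=(\alpha_{1,k},\dots,\alpha_{p,k},\mu_k)^\top$.

Building on Gombay (2008) and Kang and Lee (2009), Pap and Szab\'o (2013) study a $(p+1)$-dimensional CUSUM process for this model. A large positive value of its $i$-th coordinate is read as a fall of the $i$-th parameter, and a large negative value as a rise. Extending Hu\v skov\'a, Pr\'a\v skov\'a and Steinebach (2007), they show that if exactly one parameter changes, then the matching coordinate of the unnormalized CUSUM drifts in the right direction. For several changing parameters they leave the sign undetermined and advise against one-sided tests.

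We ask when the reported direction can be trusted. The question has two parts. First, an intervention against a disease, say, may reduce both transmission and importation, so that several parameters change \emph{in the same direction}. All regressors and coefficients are nonnegative, so one would expect every coordinate to drift the right way. We prove that this is true for $p\le5$ and false for every $p\ge6$. Second, the actual test process is the CUSUM multiplied by the inverse square root of an information matrix. We prove that this multiplication can reverse or cancel the drift. Thus Theorem 4.1 of Pap and Szab\'o (2013), which concerns the unnormalized sums, does not imply consistency of their test for the innovation mean, and that test can in fact be inconsistent.

The closest other results known to us are the following. Pap and Szab\'o (2016) determine the sign of the unnormalized drift in the Cox--Ingersoll--Ross model, again for one changing parameter. Estrella and Rodrigues (2005) give a one-sided test for a single parameter. Hjort and Koning (2002, Section 4) compute the drift of normalized likelihood scores under local alternatives. Their formula shows that normalization mixes the coordinates, but in their setting a single changing parameter still moves its own coordinate the right way. Vogelsang (1999) shows that a large shift in the mean can reduce the power of tests in dynamic models. We know of no earlier result on the critical order or on the reversal described above. Tests for one parameter that allow the others to change are given by Kejriwal, Perron and Yu (2022) and Mies (2023). Our corrected test borrows sample splitting from the former and linearized partial sums from the latter. It uses neither a preliminary test nor a bandwidth or bootstrap, although Mies covers far more general nonstationarity.

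To state the problem precisely, let a \emph{regime} consist of coefficients $\ba=(\alpha_1,\dots,\alpha_p)^\top\ge\bm0$ with $\sum_i\alpha_i<1$ and an innovation law with mean $\mu$, variance $\sigma^2>0$ and finite sixth moment. Its parameter is $\bt=(\ba^\top,\mu)^\top$ and its stationary mean is $m=\mu/(1-\sum_i\alpha_i)$. The initial vector has a fixed law with finite sixth moments. The hypotheses are
\begin{align*}
\mathrm H_0:\quad&\text{one regime is in force for all $k$;}\\
\mathrm H_{\mathrm A}:\quad&\text{a regime with parameter $\bt'$ is in force for $k\le\tau=\lfloor n\rho\rfloor$,}\\
&\text{and a regime with parameter $\bt''\ne\bt'$ for $k>\tau$.}
\end{align*}
The regimes and $\rho\in(0,1)$ are fixed as $n\to\infty$. Primes and double primes always refer to the two regimes.

Section 2 defines three test processes, and Section 3 gives their null limit. The main results are stated in Section 4 and illustrated in Section 5. Appendices A and B contain the proofs under $\mathrm H_0$ and $\mathrm H_{\mathrm A}$, and Appendix C contains the matrix inequality behind the critical order. Inequalities between vectors are coordinatewise, $\one$ is a vector of ones, $\bm e_i$ is the $i$-th unit vector, and matrix square roots are the symmetric ones.

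\section{Parameter estimation and the three test processes}

\subsection{Least squares estimates}

Put $\bm X_k=(X_k,\dots,X_{k-p+1})^\top$, $\bm Y_k=(\bm X_{k-1}^\top,1)^\top$ and $\bm Q_k=\sum_{j\le k}\bm Y_j\bm Y_j^\top$. The conditional least squares estimate, its residuals and the unnormalized CUSUM are
\[
\widehat\bt_n=\bm Q_n^{-1}\sum_{k=1}^nX_k\bm Y_k,\qquad
\widehat M_k=X_k-\widehat\bt_n^\top\bm Y_k,\qquad
\bm S_n(k)=\sum_{j=1}^k\widehat M_j\bm Y_j .
\]
With $\widehat{\bm\kappa}=(\widehat\alpha_i(1-\widehat\alpha_i))_{i\le p}$, the innovation variance and the information matrix are estimated by
\[
\widehat\sigma_n^2=\frac1n\sum_{k=1}^n\bigl(\widehat M_k^2-\widehat{\bm\kappa}^\top\bm X_{k-1}\bigr),\qquad
\widehat{\bm I}_n=\sum_{k=1}^n\bigl(\widehat{\bm\kappa}^\top\bm X_{k-1}+\widehat\sigma_n^2\bigr)\bm Y_k\bm Y_k^\top .
\]
(We have removed a misprinted minus sign from the formula for $\widehat\sigma_n^2$ in Pap and Szab\'o, 2013.) A statistic is set to zero when it is undefined. In all our results this event has probability tending to zero.

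\subsection{Construction of the test processes}

For $i=1,\dots,p+1$ and $t\in[0,1]$, the \emph{jointly normalized} process of Pap and Szab\'o and the \emph{separately normalized} process are
\[
\cM_n^{(i)}(t)=\bm e_i^\top\widehat{\bm I}_n^{-1/2}\bm S_n(\nt),\qquad
\cR_n^{(i)}(t)=\frac{\bm e_i^\top\bm S_n(\nt)}{\bigl(\sum_{k\le n}(\widehat M_k\bm e_i^\top\bm Y_k)^2\bigr)^{1/2}} .
\]
Their results under the alternative concern the numerator of $\cR_n^{(i)}$.

For the third process, let $\widehat\tau$ be the smallest maximizer of $\|\bm S_n(k)\|$. Split the sample into the segments $\{1,\dots,\widehat\tau\}$ and $\{\widehat\tau+1,\dots,n\}$. For each segment $\cA$, let $\widehat\bt_\cA$ be the least squares estimate from $\cA$ and let $\widehat{\bm C}_\cA=|\cA|^{-1}\sum_{j\in\cA}\bm Y_j\bm Y_j^\top$. Fix $i$, and for $k\in\cA$ put
\[
\zeta_k=\bm e_i^\top\widehat{\bm C}_\cA^{-1}\bm Y_k\bigl(X_k-\widehat\bt_\cA^\top\bm Y_k\bigr),\qquad
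P_k=\bm e_i^\top\widehat\bt_\cA+\zeta_k,\qquad
\omega_k=\Bigl(\frac1{|\cA|}\sum_{j\in\cA}\zeta_j^2\Bigr)^{-1}.
\]
Thus $P_k$ serves as an observation of the $i$-th parameter, and $\omega_k$ as its precision. With $\Omega_k=\sum_{j\le k}\omega_j$, the \emph{segmentwise normalized} process is
\[
\cN_n^{(i)}(t)=\Omega_n^{-1/2}\Bigl(\sum_{k=1}^{\nt}\omega_kP_k-\frac{\Omega_{\nt}}{\Omega_n}\sum_{k=1}^n\omega_kP_k\Bigr).
\]

\section{Testing procedures}

\begin{Thm}\label{null}
Under $\mathrm H_0$, each of $\cM_n^{(i)}$, $\cR_n^{(i)}$ and $\cN_n^{(i)}$ converges in distribution in $D([0,1])$ to a standard Brownian bridge $B$.
\end{Thm}

For $\cM_n^{(i)}$ this is Theorem 3.1 of Pap and Szab\'o (2013). Let $T_n$ be any of the three processes. At level $\gamma$, one of the one-sided tests reports a fall if $\sup T_n\ge(-\frac12\log\gamma)^{1/2}$. The other reports a rise if $\inf T_n\le-(-\frac12\log\gamma)^{1/2}$. The two-sided and epidemic tests use $\sup|T_n|$ and $\sup T_n-\inf T_n$.

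\begin{defi}
The process $T_n$ \emph{signals a fall} if $\sup T_n\to\infty$ and $\inf T_n\to0$ in probability. It \emph{signals a rise} if $-T_n$ signals a fall. It is \emph{blind} if $\sup|T_n|=\OP(1)$.
\end{defi}

If $T_n$ signals a rise, then at every level the probability of reporting a rise tends to one and that of reporting a fall tends to zero. If $T_n$ is blind, then at sufficiently small levels none of the above tests is consistent.

\section{The tests under the alternative hypothesis}

Let $\bm C'$ and $\bm C''$ be the stationary expectations of $\bm Y_k\bm Y_k^\top$. We shall see that $n^{-1}\bm S_n(\nt)\to g(t)\bm d$ in probability, where
\begin{equation}\label{d}
g(t)=\min(t,\rho)-t\rho,\qquad
\bm d=\bigl((1-\rho)\bm C'^{-1}+\rho\,\bm C''^{-1}\bigr)^{-1}(\bt'-\bt'').
\end{equation}
This harmonic mean also appears in Pap and Szab\'o (2016). It is positive definite, which gives $d_i$ the right sign when only the $i$-th parameter changes. Positive definiteness does not settle either part of our question.

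\subsection{Separate normalization: the critical order}

\begin{Thm}\label{good}
Assume $\mathrm H_{\mathrm A}$.
\begin{enumerate}
\item[\textup{(i)}] For every $p$, and whichever parameters change, $\cR_n^{(p+1)}$ signals a fall if $m'>m''$, signals a rise if $m'<m''$, and is blind if $m'=m''$.
\item[\textup{(ii)}] Let $p\le5$. If $\bt'\ge\bt''$, then
\[
d_q\ge m''d_{p+1}>0,\qquad q=1,\dots,p,
\]
and all of $\cR_n^{(1)},\dots,\cR_n^{(p+1)}$ signal a fall. If $\bt'\le\bt''$, they all signal a rise.
\item[\textup{(iii)}] The conclusions of \textup{(ii)} hold for every $p$ if $\alpha_1\ge\dots\ge\alpha_p$ in both regimes.
\end{enumerate}
\end{Thm}

\begin{Thm}\label{bad}
For every $p\ge6$ and every $\rho\in(0,1)$ there are two regimes with Poisson innovations such that all parameters are positive, each of them strictly decreases at $\tau$, and $\cR_n^{(5)}$ signals a rise.

Moreover, there is an absolute constant $K$ with the following property. For every such $p$ and $\rho$ there are Poisson regimes with positive, strictly decreasing parameters for which at least $p-Kp^{2/3}$ of the processes $\cR_n^{(1)},\dots,\cR_n^{(p)}$ signal a rise.
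\end{Thm}

\begin{remark}
For $p\le4$ the inverse covariance matrix of $\bm X_k$ has nonpositive off-diagonal entries. It is therefore an M-matrix (see Karlin and Rinott, 1983, for their role in statistics), and the usual maximum principle applies. This property fails at $p=5$. The conclusion survives for that one further order because the vector $\bt'-\bt''$ in \eqref{d} is tied to the two matrices. The examples in Theorem \ref{bad} have small innovation means, and their wrong-signed drifts are small. The failure described next is much more pronounced.
\end{remark}

\subsection{Joint normalization: the date decides the direction}

\begin{Thm}\label{joint}
Fix $p\ge1$, coefficients $\ba\ge\bm0$ with $\sum_i\alpha_i<1$, and a real number $c\ne0$. Let both regimes have coefficients $\ba$ and Poisson innovations, with innovation means such that
\[
m'=\lambda^2+c\lambda,\qquad m''=\lambda^2 .
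\]
\begin{enumerate}
\item[\textup{(i)}] Fix $\rho\ne\frac12$. For every sufficiently large $\lambda$, the process $\cM_n^{(p+1)}$ signals a rise if $\rho<\frac12$ and a fall if $\rho>\frac12$, whatever the sign of $c$.
\item[\textup{(ii)}] Fix $\rho$. For every sufficiently large $\lambda$, at least one of $\cM_n^{(1)},\dots,\cM_n^{(p)}$ signals a change, in the direction in which the innovation mean has moved.
\item[\textup{(iii)}] For every sufficiently large $\lambda$ there is a value $\rho=\rho_\lambda$ for which $\cM_n^{(p+1)}$ is blind, and $\rho_\lambda\to\frac12$ as $\lambda\to\infty$.
\end{enumerate}
\end{Thm}

In each statement $\lambda$ is held fixed while $n\to\infty$.

\subsection{Segmentwise normalization}

\begin{Thm}\label{repair}
Assume $\mathrm H_{\mathrm A}$, with any $p$ and any set of changing parameters. The process $\cN_n^{(i)}$ signals a fall if the $i$-th parameter falls, and a rise if it rises. If that parameter does not change, then $\cN_n^{(i)}$ converges in distribution to $B\circ\varphi$ for a deterministic increasing homeomorphism $\varphi$ of $[0,1]$.
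\end{Thm}

A time change does not alter the supremum or the infimum. Hence the tests based on $\cN_n^{(i)}$ keep their exact asymptotic level when only the other parameters change.

\section{Illustration}

The reversal in Theorem \ref{joint} occurs at moderate counts. Let the observations be independent Poisson variables whose mean falls from $18$ to $8$ at $\rho=0.1$, and fit an INAR(1) model. The pooled first three moments are $9$, $99$ and $1323$, and the pooled autocovariance at lag one is $9$. Hence $\widehat\bt_n\to(0.5,\,4.5)^\top$, and the residual variance tends to $13.5$. Lemma \ref{expansion} gives
\[
\bm d=\begin{bmatrix}80\\5\end{bmatrix},\qquad
\frac1n\widehat{\bm I}_n\to\bm J=\begin{bmatrix}1444.5&126\\126&13.5\end{bmatrix}.
\]
In dimension two, $\bm J^{-1/2}$ is a positive multiple of $\operatorname{adj}\bm J+\sqrt{\det\bm J}\,\Id$. So the second coordinate of $\bm J^{-1/2}\bm d$ has the sign of
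\[
5\bigl(1444.5+\sqrt{3624.75}\bigr)-126\cdot80<0 .
\]
Numerically, $\bm J^{-1/2}\bm d\approx(2.20,\,-1.07)^\top$. The limiting verdicts are as follows.
\begin{center}
\begin{tabular}{lll}
 &coefficient&innovation mean\\\hline
truth&unchanged&falls\\
joint normalization&fall&rise\\
separate normalization&fall&fall\\
segmentwise normalization&rejects at the nominal rate&fall
\end{tabular}
\end{center}

\appendix

\section{The processes under the null hypothesis}

\subsection{Regression equations and ergodicity}

The variables $M_k=X_k-\bt_k^\top\bm Y_k$ are martingale differences. Their conditional second and fourth moments are polynomials in $\bm X_{k-1}$ of degree at most one and two. In a stationary regime,
\[
X_k-m=\sum_{i=1}^p\alpha_i(X_{k-i}-m)+M_k,\qquad
s^2:=\EE M_k^2=\sigma^2+m\sum_{i=1}^p\alpha_i(1-\alpha_i)>0 .
\]
The autocovariances are therefore those of a causal AR($p$) process. In particular, the covariance matrix of $\bm U_k=(X_k,\dots,X_{k-p})^\top$ is a positive definite Toeplitz matrix, and $\bm C=\EE\bm Y_k\bm Y_k^\top$ is positive definite. For Poisson innovations, $s^2=m(1-\sum_i\alpha_i^2)$.

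A sequence of processes is \emph{C-tight} if it is tight in $D([0,1])$ and all its limit points have continuous paths. The next lemma covers both hypotheses.

\begin{Lem}\label{erg}
Let $f$ be a polynomial, possibly a different one in each regime. Let $\EE_{(k)}$ denote stationary expectation in the regime in force at time $k$, and put $F_n(t)=\sum_{k\le nt}(f(\bm U_k)-\EE_{(k)}f)$. If $\deg f\le6$, then $\sup|F_n|=\oP(n)$. If $\deg f\le3$, then $n^{-1/2}F_n$ is C-tight.
\end{Lem}

\begin{proof}
Consider one regime, and let $r$ be the smallest possible innovation. Every $\alpha_i$ is less than one, so from any state the chain $(\bm U_k)$ is at $r\one$ after $p+1$ steps with positive probability, and it can stay there. Hence the chain is $\psi$-irreducible and aperiodic, and finite sets are small.

We have $\bm U_{k+1}=\bm A\bm U_k+(\mu+M_{k+1})\bm e_1$, where $\bm A$ is nonnegative with spectral radius less than one. The positive vector $\bm\ell^\top=\one^\top(\Id-\bm A)^{-1}$ satisfies $\bm\ell^\top\bm A=\bm\ell^\top-\one^\top\le\vartheta\bm\ell^\top$ for some $\vartheta\in(0,1)$. Rosenthal's inequality gives $\EE(M_{k+1}^6\mid\bm U_k=\bm u)=\OO(1+\|\bm u\|^3)$. By Minkowski's inequality, $V(\bm u)=1+(\bm\ell^\top\bm u)^6$ therefore satisfies $\EE(V(\bm U_{k+1})\mid\bm U_k=\bm u)\le\vartheta V(\bm u)$ outside a finite set, and the left side is finite everywhere.

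Under these conditions $V$ has finite stationary mean. From every initial state, the strong law holds when $|f|=\OO(V)$, and the functional central limit theorem, with a possibly degenerate limit, holds when $f^2=\OO(V)$ (Meyn and Tweedie, 2009, Theorems 16.0.1 and 17.0.1 and Sections 17.4--17.5). This settles $\mathrm H_0$ and the first regime of $\mathrm H_{\mathrm A}$. The laws of $\bm U_\tau$ are tight on a discrete space. Conditioning on finitely many values of $\bm U_\tau$ settles the second regime.
\end{proof}

\subsection{Proof of Theorem \ref{null}}\label{nullproof}

By Theorem 3.1 of Pap and Szab\'o (2013) and its proof, $n^{-1/2}\bm S_n(\nt)$ converges to $\bm I^{1/2}$ times a standard $(p+1)$-dimensional Brownian bridge. Here $\bm I=\EE M_k^2\bm Y_k\bm Y_k^\top$ under stationarity. Lemma \ref{erg} and the consistency of $\widehat\bt_n$ give $n^{-1}\sum_k(\widehat M_k\bm e_i^\top\bm Y_k)^2\to I_{ii}$ in probability. This proves the claim for $\cR_n^{(i)}$.

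The norm of the limit process vanishes at both endpoints and has a positive maximum. So $\widehat\tau/n$ is bounded away from $0$ and $1$ in probability. For a segment $\cA$, a vector $\bt^*$ and $M_k^*=X_k-\bt^{*\top}\bm Y_k$, we have the identities
\begin{equation}\label{lin}
\begin{split}
\widehat\bt_\cA-\bt^*&=|\cA|^{-1}\widehat{\bm C}_\cA^{-1}\sum_{j\in\cA}\bm Y_jM_j^*,\\
P_k-\bm e_i^\top\bt^*&=\bm e_i^\top\widehat{\bm C}_\cA^{-1}\bm Y_kM_k^*
+\bm e_i^\top\bigl(\Id-\widehat{\bm C}_\cA^{-1}\bm Y_k\bm Y_k^\top\bigr)(\widehat\bt_\cA-\bt^*),\qquad k\in\cA .
\end{split}
\end{equation}
Take $\bt^*=\bt$. Lemma \ref{erg} is uniform in time, so it applies to the random segments. It gives $\widehat{\bm C}_\cA\to\bm C$, $\widehat\bt_\cA-\bt=\OP(n^{-1/2})$ and $1/\omega_k\to v:=\EE(\bm e_i^\top\bm C^{-1}\bm Y_kM_k)^2>0$, with limits in probability. The partial sums of the last term in \eqref{lin} are uniformly $\oP(n)\OP(n^{-1/2})$. Thus, uniformly in $t$,
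\[
\sum_{k\le nt}\omega_k(P_k-\bm e_i^\top\bt)=v^{-1}\sum_{k\le nt}\bm e_i^\top\bm C^{-1}\bm Y_kM_k+\oP(\sqrt n),\qquad
\Omega_{\nt}=nt/v+\oP(n).
\]
The summands on the right are martingale differences. Their conditional second and fourth moments have degree at most three and six, so Lemma \ref{erg} verifies the variance and Lyapunov conditions of the martingale functional central limit theorem. Since $\cN_n^{(i)}$ is unchanged when a constant is subtracted from all $P_k$, the claim follows. \qed

\section{The processes under the alternative hypothesis}

\subsection{Behaviour of the estimates and of the CUSUM}

Let $\EE'$ and $\EE''$ be the stationary expectations, $\tEE=\rho\EE'+(1-\rho)\EE''$ and $\widetilde m=\rho m'+(1-\rho)m''$. Define $\widetilde\bt=(\widetilde\ba^\top,\widetilde\mu)^\top$ and $\widetilde M_k=X_k-\widetilde\bt^\top\bm Y_k$ by the normal equations $\tEE\widetilde M_k\bm Y_k=\bm0$. They imply that, for some vector $\bm d$,
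\begin{equation}\label{means}
\EE'\widetilde M_k\bm Y_k=\bm C'(\bt'-\widetilde\bt)=(1-\rho)\bm d,\qquad
\EE''\widetilde M_k\bm Y_k=\bm C''(\bt''-\widetilde\bt)=-\rho\bm d .
\end{equation}
Eliminating $\widetilde\bt$ shows that this is the vector in \eqref{d}. Put $\widetilde s^{\,2}=\tEE\widetilde M_k^2$, $\widetilde{\bm\kappa}=(\widetilde\alpha_i(1-\widetilde\alpha_i))_{i\le p}$ and
\[
\bm J=\tEE\Bigl[\bigl(\widetilde s^{\,2}+\widetilde{\bm\kappa}^\top(\bm X_{k-1}-\widetilde m\one)\bigr)\bm Y_k\bm Y_k^\top\Bigr].
\]

\begin{Lem}\label{expansion}
Under $\mathrm H_{\mathrm A}$ we have $\widehat\bt_n=\widetilde\bt+\OP(n^{-1/2})$, $n^{-1}\widehat{\bm I}_n=\bm J+\OP(n^{-1/2})$ and
\[
n^{-1/2}\bm S_n(\nt)=\sqrt n\,g(t)\bm d+\bm Z_n(t),
\]
where $\bm Z_n$ is C-tight and vanishes at $0$ and $1$.
\end{Lem}

\begin{proof}
By \eqref{means} and Lemma \ref{erg}, $n^{-1/2}\sum_{k\le nt}\widetilde M_k\bm Y_k-\sqrt n\,g(t)\bm d$ is C-tight. Also, $n^{-1}\bm Q_{\nt}$ converges uniformly in probability to a continuous function that is positive definite at $t=1$. Since $g(1)=0$, we obtain $\widehat\bt_n-\widetilde\bt=\bm Q_n^{-1}\sum_{k\le n}\widetilde M_k\bm Y_k=\OP(n^{-1/2})$. The expansion now follows from
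\[
\bm S_n(k)=\sum_{j\le k}\widetilde M_j\bm Y_j-\bm Q_k(\widehat\bt_n-\widetilde\bt),\qquad \bm S_n(0)=\bm S_n(n)=\bm0 .
\]
Finally, $n^{-1}\widehat{\bm I}_n$ is a polynomial in $\widehat\bt_n$ and in sample averages of monomials of degree at most three. All of these converge at rate $n^{-1/2}$.
\end{proof}

\begin{Cor}\label{sign}
The process $\cR_n^{(i)}$ signals a fall, signals a rise or is blind according as $d_i$ is positive, negative or zero. If $\bm J$ is positive definite, the same holds for $\cM_n^{(i)}$ with $\bm J^{-1/2}\bm d$ in place of $\bm d$.
\end{Cor}

\begin{proof}
The denominator of $\cR_n^{(i)}$, divided by $\sqrt n$, tends in probability to $(\tEE(\widetilde M_k\bm e_i^\top\bm Y_k)^2)^{1/2}$. This is positive because the innovations are nondegenerate. If $\bm J$ is positive definite, then $(n^{-1}\widehat{\bm I}_n)^{-1/2}=\bm J^{-1/2}+\OP(n^{-1/2})$. So, up to a factor with a positive limit, each process has the form $\sqrt n\,g(t)b+Z_n(t)$. Here $b$ is the stated coordinate, and $Z_n$ is C-tight and vanishes at the endpoints.

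If $b=0$, the process is blind. If $b>0$, it tends to infinity uniformly on $[\epsilon,1-\epsilon]$. Outside this interval it is bounded below by minus the modulus of continuity of $Z_n$ at scale $\epsilon$. Letting $\epsilon\to0$ shows that its infimum tends to zero. The case $b<0$ is symmetric.
\end{proof}

\subsection{Equations for the drift}

Write $\bm d=(\bm x^\top,y)^\top$ with $\bm x\in\mathbb R^p$. For each regime let $\bm G=s^2\operatorname{Var}(\bm X_k)^{-1}$ under stationarity. This matrix depends only on $\ba$ and is given in Appendix C. Put
\[
\bm\delta=\ba'-\ba'',\qquad \nu=\frac{1-\rho}{s'^2}+\frac\rho{s''^2},\qquad
w=\frac{1-\rho}{\nu s'^2}\in(0,1),\qquad \bG=w\bm G'+(1-w)\bm G'' .
\]

\begin{Lem}
The number $\beta=1-\one^\top\widetilde\ba$ lies in $(0,2^p)$, and
\begin{align}
y&=\beta(m'-m''),\label{y}\\
\bG(\bm x-m''y\one)&=\nu^{-1}\bm\delta+w(m'-m'')y\,\bm G'\one .\label{x}
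\end{align}
\end{Lem}

\begin{proof}
Under $\tEE$ the covariance matrix of $\bm U_k$ is
\begin{equation}\label{pool}
\rho\operatorname{Var}'\bm U_k+(1-\rho)\operatorname{Var}''\bm U_k+\rho(1-\rho)(m'-m'')^2\one\one^\top .
\end{equation}
This is a positive definite Toeplitz matrix, and $\widetilde\ba$ solves its Yule--Walker equations. Summing the coefficients in the Durbin--Levinson recursion (Brockwell and Davis, 1991, Proposition 5.2.1) gives $\beta=\prod_{j\le p}(1-\pi_j)$, where the partial autocorrelations satisfy $|\pi_j|<1$.

The last coordinates of \eqref{means} read $\beta m'-\widetilde\mu=(1-\rho)y$ and $\beta m''-\widetilde\mu=-\rho y$. Their difference is \eqref{y}. By block inversion, the first $p$ rows of $\bm C^{-1}$ are $s^{-2}\bm G\,[\Id,\,-m\one]$. So \eqref{d} gives
\[
w\bm G'(\bm x-m'y\one)+(1-w)\bm G''(\bm x-m''y\one)=\nu^{-1}\bm\delta,
\]
which is \eqref{x}.
\end{proof}

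\subsection{Proof of Theorem \ref{good}}

Part (i) follows from \eqref{y} and Corollary \ref{sign}. If $\bt'\ge\bt''$, then $m'>m''$ and so $y>0$. Under the assumptions of (ii) or (iii), Lemma \ref{key} gives $\bG^{-1}\bm\delta\ge\bm0$ and $\bG^{-1}\bm G'\one\ge\bm0$. By \eqref{x} we get $\bm x\ge m''y\one$, and Corollary \ref{sign} applies. Exchanging the regimes and replacing $\rho$ by $1-\rho$ turns $\bm d$ into $-\bm d$, which covers the case $\bt'\le\bt''$. \qed

\subsection{Proof of Theorem \ref{bad}}

Let $N=\lfloor p/2\rfloor$, and let $\cI\subset\{1,\dots,N\}$ be a nonempty set of lags. Call $q\in\{1,\dots,p\}$ \emph{reversed} if
\begin{equation}\label{rev}
q=j-k+l\quad\text{for some $j,k,l\in\cI$ with $j>k$,}
\end{equation}
and $q\notin\cI\cup(\cI+\cI)\cup(\cI-\cI)$. We first construct regimes with $d_q<0$ for all reversed $q$.

Take any admissible $\ba'$ whose support is $\cI$, and take $\ba''=\bm0$, so that $\bm G''=\Id$. Write $\bm G'=\bm L_1\bm L_1^\top-\bm L_2\bm L_2^\top$ as in Appendix C.1. For $t\le j\le p/2$ the $(j,t)$ entry of $\bm L_2$ is $\phi_{p-j+t}=0$. Hence $\bm L_2^\top\ba'=\bm0$, and
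\[
(\bm G'\ba')_q=\sum_{\substack{j>k\ge0,\ l\ge0\\ j-k+l=q}}\alpha_j'\phi_k\phi_l .
\]
For a reversed $q$ the terms with $k=0$ or $l=0$ vanish. The remaining terms equal $\alpha_j'\alpha_k'\alpha_l'$, and at least one is positive. Since $\bG=\Id+w(\bm G'-\Id)$ and $\alpha_q'=0$, for all sufficiently small $w>0$ we have
\begin{equation}\label{neg}
(\bG^{-1}\ba')_q=-w(\bm G'\ba')_q+\OO(w^2)<0\qquad\text{for every reversed $q$.}
\end{equation}

Choose Poisson innovations with $\mu''=\eta\mu'$. Then $w$ does not depend on $\mu'$ and tends to zero with $\eta$. Fix $\eta<1$ so that \eqref{neg} holds, and let $\mu'\to0$. By \eqref{y}, the numbers $m'$, $m''$ and $y$ are $\OO(\mu')$, while $\nu=\OO(1/\mu')$. So \eqref{x} gives $\nu\bm x\to\bG^{-1}\ba'$, and $d_q<0$ for all reversed $q$ once $\mu'$ is small. Finally, add $2\epsilon$ to each $\alpha_i'$ and $\epsilon$ to each $\alpha_i''$. All parameters are now positive and strictly decrease. For small $\epsilon$ the signs persist, because $\bm d$ is continuous in the parameters of Poisson regimes. By Corollary \ref{sign}, $\cR_n^{(q)}$ signals a rise for every reversed $q$.

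For $p\ge6$ we may take $\cI=\{1,3\}$. Then $5=3-1+3$ is reversed, which proves the first assertion.

For the second assertion we may assume that $p$ is large, by adjusting $K$. Let $r=\lceil p^{1/3}\rceil$, so that $r^2+r<N$, and put
\[
\cI_0=\{u,\,ur,\,ur^2:1\le u\le r\}\cap[1,N-1],\qquad \cI=\cI_0\cup(N-\cI_0).
\]
If $r^2<q<N$ and $r^2$ does not divide $q$, then $q=u_1r-u_0+u_2r^2$ with $u_2=\lfloor q/r^2\rfloor$ and $u_0,u_1,u_2\in\{1,\dots,r\}$. This is a representation \eqref{rev}. If $N<q<2N-r^2-r$, write $2N-q=u_2r^2+u_1r+u_0$ with digits in $\{1,\dots,r\}$. Then $q=(N-u_1r)-u_0+(N-u_2r^2)$ is again such a representation. Thus \eqref{rev} holds for all but $\OO(r^2)$ values of $q$. Since $|\cI|\le6r$, the set $\cI\cup(\cI+\cI)\cup(\cI-\cI)$ also has $\OO(r^2)$ elements. So all but $\OO(p^{2/3})$ lags are reversed. \qed

\subsection{Proof of Theorem \ref{joint}}

We study $\bm b=\bm J^{-1/2}\bm d$. All limits in this subsection are taken as $\lambda\to\infty$ and are locally uniform in $\rho$. Write $\bm e=\bm e_{p+1}$ and $\bm\iota=(1,\dots,1,0)^\top$.

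Adding independent Poisson INAR($p$) processes with the same coefficients adds their innovation means. Hence the stationary joint cumulants are proportional to $m$. It follows that $\lambda^{-2}$ times the matrix \eqref{pool} has a positive definite limit. Thus $\widetilde\ba$ converges, $\widetilde s/\lambda\to s_\infty>0$, and $\beta\to\beta_\infty>0$ by the product formula for $\beta$. It also follows that, under $\tEE$, the vector $\bm V=(\bm X_{k-1}-\widetilde m\one)/\lambda$ has mean zero, bounded mixed moments of order three, and a covariance matrix with a positive definite limit $\bm\Sigma$.

We have $\bm Y_k=\bm T(\bm V^\top,1)^\top$ and $\bm J=\lambda^2\bm T\bm K\bm T^\top$, where
\[
\bm T=\begin{bmatrix}\lambda\Id&\widetilde m\one\\\bm0^\top&1\end{bmatrix},\qquad
\bm K=\tEE\left[\Bigl(\frac{\widetilde s^{\,2}}{\lambda^2}+\frac{\widetilde{\bm\kappa}^\top\bm V}{\lambda}\Bigr)
\begin{bmatrix}\bm V\\1\end{bmatrix}\begin{bmatrix}\bm V\\1\end{bmatrix}^\top\right]
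\to\bm K_\infty=s_\infty^2\begin{bmatrix}\bm\Sigma&\bm0\\\bm0^\top&1\end{bmatrix}.
\]
In particular, $\bm J$ is positive definite for large $\lambda$. Put $\bm F=\lambda\bm T\bm K^{1/2}$ and $\bm u=\bm K_\infty^{-1/2}\bm\iota$, and note that $\bm u\ne\bm0$ and $\bm u^\top\bm e=0$. Since $\bm J=\bm F\bm F^\top$, the matrix $\bm O=\bm J^{-1/2}\bm F$ is orthogonal, and $\bm b=\bm O\bm F^{-1}\bm d$.

We first find the limit of $\bm F^{-1}\bm d$. Here $\bm\delta=\bm0$ and $\bm G'=\bm G''$, so \eqref{x} gives $\bm x=(m''+wc\lambda)y\one$. As $\widetilde m=m''+\rho c\lambda$, this says that $\bm d=y\bm T((w-\rho)c\,\bm\iota+\bm e)$. Moreover, $w\to1-\rho$ and $y/\lambda\to\beta_\infty c$. Therefore
\begin{equation}\label{Fd}
\bm F^{-1}\bm d\to\beta_\infty c\,\bigl((1-2\rho)c\,\bm u+s_\infty^{-1}\bm e\bigr).
\end{equation}

Next we consider $\bm O$. Since $\widetilde m/\lambda^2\to1$, we have $\lambda^{-1}\bm T^{-1}\to-\bm\iota\bm e^\top$ and $\lambda^{-2}\bm T\to\bm\iota\bm e^\top$. Hence $\bm F^{-1}\to-\bm u\bm e^\top$ and $\lambda^{-3}\bm F\to s_\infty\bm\iota\bm e^\top$. The square root is continuous on positive semidefinite matrices, so
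\[
\bm J^{-1/2}\to\|\bm u\|\,\bm e\bm e^\top,\qquad \lambda^{-3}\bm J^{1/2}\to s_\infty p^{-1/2}\bm\iota\bm\iota^\top .
\]
Apply the identity $\bm O^\top\bm J^{-1/2}=\bm F^{-1}$ to $\bm e$, and the identity $\bm O^\top\bm J^{1/2}=\bm F^\top$ to $\bm\iota$. This gives $\bm O^\top\bm e\to-\bm u/\|\bm u\|$ and $\bm O^\top\bm\iota\to\sqrt p\,\bm e$. Together with \eqref{Fd},
\[
b_{p+1}\to(2\rho-1)\,c^2\beta_\infty\|\bm u\|,\qquad b_1+\dots+b_p\to c\,\beta_\infty\sqrt p/s_\infty .
\]
Parts (i) and (ii) now follow from Corollary \ref{sign}. For (iii), fix a small $\epsilon>0$. For large $\lambda$, the coordinate $b_{p+1}$ is continuous in $\rho$ on $[\frac12-\epsilon,\frac12+\epsilon]$ and has opposite signs at the endpoints. It therefore has a zero there, and Corollary \ref{sign} applies again. \qed

\subsection{Proof of Theorem \ref{repair}}

We first show that $\widehat\tau-\tau=\oP(\sqrt n)$. Since $\bm d\ne\bm0$, Lemma \ref{expansion} gives $\widehat\tau/n\to\rho$ in probability. Put
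\[
\Delta=n\bigl(g(\rho)-g(\widehat\tau/n)\bigr)\ge\min(\rho,1-\rho)\,|\widehat\tau-n\rho| .
\]
By C-tightness, $\bm S_n(\widehat\tau)-\bm S_n(\tau)=-\Delta\bm d+\oP(\sqrt n)$. Hence
\[
0\le n^{-1}\bigl(\|\bm S_n(\widehat\tau)\|^2-\|\bm S_n(\tau)\|^2\bigr)
=\bigl(2g(\rho)\bm d+\oP(1)\bigr)^\top\bigl(-\Delta\bm d+\oP(\sqrt n)\bigr),
\]
and so $\Delta=\oP(\sqrt n)$.

Now consider sums of a polynomial in $\bm U_k$ over intervals lying between $\tau$ and $\widehat\tau$. By Lemma \ref{erg} they are uniformly $\oP(\sqrt n)$ if the degree is at most three, and $\oP(n)$ if it is at most six. Apply \eqref{lin} with $\bt^*=\bt_k^*$, where $\bt_k^*=\bt'$ for $k\le\widehat\tau$ and $\bt_k^*=\bt''$ for $k>\widehat\tau$. Then $M_k^*=M_k$ except between $\tau$ and $\widehat\tau$. So the estimates following \eqref{lin} hold on the two segments, with $(\bm C',\bt',v')$ and $(\bm C'',\bt'',v'')$ respectively.

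Write $\bm C_{(k)}$ and $v_{(k)}$ for the values in force at time $k$, and put $\Lambda(t)=\min(t,\rho)/v'+(t-\rho)^+/v''$. Uniformly in $t$, we obtain $\Omega_{\nt}/n=\Lambda(t)+\oP(1)$ and
\[
n^{-1/2}\sum_{k\le nt}\omega_k(P_k-\bm e_i^\top\bt_k^*)
=n^{-1/2}\sum_{k\le nt}v_{(k)}^{-1}\bm e_i^\top\bm C_{(k)}^{-1}\bm Y_kM_k+\oP(1).
\]
As in Appendix \ref{nullproof}, the right side converges in distribution to $W\circ\Lambda$, where $W$ is a standard Wiener process. Let $\varphi=\Lambda/\Lambda(1)$, $\varphi_n(t)=\Omega_{\nt}/\Omega_n$ and $\widehat\varphi=\Omega_{\widehat\tau}/\Omega_n$. Then
\[
\cN_n^{(i)}(t)=\Omega_n^{1/2}\,\bm e_i^\top(\bt'-\bt'')\bigl(\min(\varphi_n(t),\widehat\varphi)-\varphi_n(t)\widehat\varphi\bigr)+Z_n(t),
\]
where $Z_n$ vanishes at the endpoints and converges in distribution to $B\circ\varphi$. If the $i$-th parameter is unchanged, the first term is zero. Otherwise that term has the sign of $\bm e_i^\top(\bt'-\bt'')$ wherever it is nonzero, and it is of exact order $\sqrt n$ on compact subsets of $(0,1)$. The last paragraph of the proof of Corollary \ref{sign} completes the argument. \qed

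\section{Technical details}

\subsection{The inverse covariance matrix}

Put $\phi_0=1$ and $\phi_k=-\alpha_k$. Let $\bm L_1$ and $\bm L_2$ be the lower triangular Toeplitz matrices with first columns $(\phi_0,\dots,\phi_{p-1})^\top$ and $(\phi_p,\dots,\phi_1)^\top$. For $p$ consecutive values of a causal AR($p$) process with unit noise variance, the inverse covariance matrix is $\bm G=\bm L_1\bm L_1^\top-\bm L_2\bm L_2^\top$ (Siddiqui, 1958; Galbraith and Galbraith, 1974). In coordinates,
\begin{equation}\label{G}
G_{ij}=\sum_{k=0}^{i-1}\phi_k\phi_{k+h}-\sum_{k=p-j+1}^{p-j+i}\phi_k\phi_{k+h},\qquad h=j-i\ge0 .
\end{equation}
Being the inverse of a symmetric Toeplitz matrix, $\bm G$ is invariant under the reflection $i\mapsto p+1-i$ of both indices.

\begin{Lem}\label{rows}
For every $p$ and $i$,
\[
(\bm G\one)_i=\Bigl(1-\sum_{k\le p}\alpha_k\Bigr)\Bigl(1-\sum_{k<i}\alpha_k+\sum_{k>p-i}\alpha_k\Bigr)>0 .
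\]
If $p\le4$, or if $\alpha_1\ge\dots\ge\alpha_p$, then all off-diagonal entries of $\bm G$ are nonpositive.
\end{Lem}

\begin{proof}
The matrix formula gives
\[
(\bm G\one)_i=\sum_{l=1}^i\Bigl(\phi_{i-l}\sum_{k=0}^{p-l}\phi_k-\phi_{p-i+l}\sum_{k=l}^p\phi_k\Bigr).
\]
Extend both inner sums to $0\le k\le p$. Each extension adds the products $\phi_u\phi_v$ with $v-u>p-i$, so the added terms cancel. This proves the first claim.

For $h=j-i>0$, formula \eqref{G} gives $G_{ij}\le-\alpha_h+\sum_{k=1}^{i-1}\alpha_k\alpha_{k+h}$. This is nonpositive if the coefficients are nonincreasing, if $i=1$, or if $(i,j)=(2,3)$. Up to symmetry and reflection, the last two cases cover $p\le4$.
\end{proof}

\subsection{A maximum principle up to order five}

\begin{Lem}\label{key}
Let $\ba'\ge\ba''$ be the coefficients of two regimes, $\bm\delta=\ba'-\ba''$, $w\in(0,1)$ and $\bG=w\bm G'+(1-w)\bm G''$. Suppose that $p\le5$, or that both coefficient sequences are nonincreasing. Then $\bG^{-1}\bm\delta\ge\bm0$ and $\bG^{-1}\bm G'\one\ge\bm0$.
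\end{Lem}

\begin{proof}
\emph{Step 1: a cone.} If $p\ne5$, let $\mathcal K$ be the nonnegative orthant. If $p=5$, write $(a,b,c,e,f)$ for $(\alpha_1,\dots,\alpha_5)$, and let $\mathcal K$ be the convex cone
\[
\mathcal K=\{\bm r\ge\bm0:\ r_3\ge\delta_3\max(r_2,r_4)\}.
\]
Since $\bm0\le\bm\delta\le\one$, we have $\bm\delta\in\mathcal K$. Also $\bm G'\one,\bm G''\one\in\mathcal K$, by Lemma \ref{rows}. Indeed, for $p=5$ the second and fourth coordinates of $\bm G\one$ are a positive multiple of $1-a+e+f$, and the third is the same multiple of $1-a-b+c+e+f$. In both regimes $1-a-b\ge c'\ge\delta_3$, so
\[
1-a-b+c+e+f\ge c'+e+f\ge\delta_3(1-a+e+f).
\]

It therefore suffices to prove that $\bG\bm z\in\mathcal K$ implies $\bm z\ge\bm0$. Suppose not, and add $(-\min_iz_i)\one$ to $\bm z$. We obtain a vector $\bm z\ge\bm0$ with some $z_i=0$, for which $\bm r=\bG\bm z$ lies in $\mathcal K$ and is strictly positive. Row $i$ of $\bG$ must then have a positive off-diagonal entry. For $p\ne5$ this contradicts Lemma \ref{rows}.

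\emph{Step 2: bounds on $\bm z$ for $p=5$.} Let $\av{\cdot}$ denote the average over the two regimes with weights $w$ and $1-w$. By \eqref{G},
\[
\bG=\begin{bmatrix}
g_1&-A&*&-C&*\\
-A&g_2&-B&D&-C\\
{}*&-B&g_3&-B&*\\
-C&D&-B&g_2&-A\\
{}*&-C&*&-A&g_1
\end{bmatrix},\qquad
\begin{aligned}
A&=\av{a+ef},\\
B&=\av{a-ab+ce+ef},\\
C&=\av{c+bf},\\
D&=\av{ac-b-be-cf}.
\end{aligned}
\]
The stars are nonpositive, $g_1=\av{1-f^2}$, $g_2=\av{1+a^2-e^2-f^2}$ and $g_3=g_2+\av{b^2-c^2}$. In both regimes $1-b\ge c'$ and $1-e-f\ge c'$. Hence
\begin{equation}\label{B}
B\ge c'A\ge\av{ac}\ge D,\qquad g_2\ge c' .
\end{equation}
Only $D$ can be a positive off-diagonal entry, so $i\in\{2,4\}$. By reflection we may assume $z_2=0$. Row 2 then forces $D>0$ and $z_4>0$. After scaling so that $z_4=1$, it reads
\begin{equation}\label{row2}
Az_1+Bz_3+Cz_5<D .
\end{equation}
From $D>0$ we get $\av b<\av{ac}\le A$, and in particular $\av a,\av c>0$. Since $g_1\le1$, rows 1 and 5 give $z_1\ge C\ge\av c$ and $z_5\ge A\ge\av a$.

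By \eqref{B} and \eqref{row2} we have $z_3<1$, so $Bz_3\ge\av az_3-\av b$. Substituting this and $D\le\av{ac}-\av b$ into \eqref{row2} yields
\[
\av a(z_1+z_3)+\av cz_5<\av{ac}\le\min\bigl(c'\av a,\ a'\av c\bigr).
\]
Using the lower bounds on $z_1$ and $z_5$, and $\av c\ge c''$, we conclude that
\begin{equation}\label{z}
z_1<1,\qquad z_5<a',\qquad z_3<c'-2\av c\le\delta_3-\av c .
\end{equation}

\emph{Step 3: the contradiction.} Row 3, the definition of $\mathcal K$ and row 4 give
\[
(g_2+\av{b^2})z_3\ge r_3+B\ge\delta_3r_4+B=\delta_3(g_2-Cz_1-Bz_3-Az_5)+B .
\]
Rearrange this, and use \eqref{B}, \eqref{z} and $z_3<\delta_3\le c'$:
\[
c'\av c+B<g_2(\delta_3-z_3)+B\le\av{b^2}z_3+\delta_3(Cz_1+Bz_3+Az_5)\le c'\bigl(\av{b^2}+C+B+a'A\bigr).
\]
Since $C=\av c+\av{bf}$ and $\av b\le A$, it follows that
\[
(1-c')B<c'\bigl(\av{b(b+f)}+a'A\bigr)\le c'(a'+b'+f')A\le c'(1-c')A .
\]
This contradicts $B\ge c'A$.
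\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Brockwell, P. J., \& Davis, R. A. (1991). \emph{Time series: Theory and methods} (2nd ed.). Springer.
\item Estrella, A., \& Rodrigues, A. P. (2005). \emph{One-sided test for an unknown breakpoint: Theory, computation, and application to monetary theory} (Staff Report 232). Federal Reserve Bank of New York.
\item Galbraith, R. F., \& Galbraith, J. I. (1974). On the inverses of some patterned matrices arising in the theory of stationary time series. \emph{Journal of Applied Probability, 11}, 63--71.
\item Gombay, E. (2008). Change detection in autoregressive time series. \emph{Journal of Multivariate Analysis, 99}, 451--464.
\item Hjort, N. L., \& Koning, A. J. (2002). Tests for constancy of model parameters over time. \emph{Journal of Nonparametric Statistics, 14}, 113--132. arXiv:2605.16335.
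\item Hu\v skov\'a, M., Pr\'a\v skov\'a, Z., \& Steinebach, J. (2007). On the detection of changes in autoregressive time series I. Asymptotics. \emph{Journal of Statistical Planning and Inference, 137}, 1243--1259.
\item Kang, J., \& Lee, S. (2009). Parameter change test for random coefficient integer-valued autoregressive processes with application to polio data analysis. \emph{Journal of Time Series Analysis, 30}, 239--258.
\item Karlin, S., \& Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. \emph{Linear Algebra and its Applications, 52/53}, 419--438.
\item Kejriwal, M., Perron, P., \& Yu, X. (2022). A two-step procedure for testing partial parameter stability in cointegrated regression models. \emph{Journal of Time Series Analysis, 43}.
\item Meyn, S., \& Tweedie, R. L. (2009). \emph{Markov chains and stochastic stability} (2nd ed.). Cambridge University Press.
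\item Mies, F. (2023). Functional estimation and change detection for nonstationary time series. \emph{Journal of the American Statistical Association, 118}. arXiv:2212.00447.
\item Pap, G., \& Szab\'o, T. T. (2013). Change detection in INAR($p$) processes against various alternative hypotheses. \emph{Communications in Statistics -- Theory and Methods, 42}. Cited from arXiv:1111.2532.
\item Pap, G., \& Szab\'o, T. T. (2016). Change detection in the Cox--Ingersoll--Ross model. \emph{Statistics \& Risk Modeling, 33}. arXiv:1502.07102.
\item Siddiqui, M. M. (1958). On the inversion of the sample covariance matrix in a stationary autoregressive process. \emph{Annals of Mathematical Statistics, 29}, 585--588.
\item Vogelsang, T. J. (1999). Sources of nonmonotonic power when testing for a shift in mean of a dynamic time series. \emph{Journal of Econometrics, 88}, 283--299.
\end{list}

\end{document}
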